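\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{protocol}{Protocol}
\newcommand{\qed}{\hfill$\square$}
\newcommand{\bol}[1]{\mathbf{#1}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\dvar}{d_{\mathtt{var}}}

\begin{document}

\title{Improved Bounds on Oblivious Transfer Capacity of the Low-Noise BSC Using List Reconciliation and Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the oblivious transfer (OT) capacity $C(q)$ of the binary symmetric channel (BSC) with crossover probability $q$ against a passive adversary. Suda and Watanabe proved that $C(q)$ has infinite slope at $q=0$. The best bounds obtained so far place the deficit $h(q)-C(q)$, where $h$ is the binary entropy, between order $q^2$ and order $q$ as $q\downarrow0$. We show that the true exponent is $3/2$: the deficit lies between $(\log e-o(1))q^{3/2}$ and $(\sqrt6+o(1))q^{3/2}\log(1/q)$. Two methods are used: (i) the receiver discloses a slightly noisy copy of the channel output, and the sender then narrows the output down to two candidates by interactive list decoding; (ii) in the converse, a random part of the channel input is resampled from the receiver's posterior distribution. The second method also shows that the upper bound of Rao and Prabhakaran is not tight for any $0<q<(2-\sqrt2)/4$.
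\end{abstract}

\section{Introduction}

Secure computation \cite{Yao} allows two parties to evaluate a function of their inputs while revealing nothing beyond its value. Every two-party function can be computed securely from oblivious transfer (OT) \cite{Kil}, and OT can be obtained with information-theoretic security from a noisy channel \cite{CK}. The number of bits of string OT obtainable per channel use is the OT capacity, defined by Nascimento and Winter \cite{NW}. Ahlswede and Csisz\'ar gave general bounds on it \cite{AC}, and Rao and Prabhakaran sharpened their upper bound \cite{RP}.

This paper concerns the OT capacity $C(q)$ of the binary symmetric channel (BSC) with crossover probability $q$, against a passive adversary. It is at most the binary entropy $h(q)$ \cite{AC}. Building on the recursive erasure emulation of \cite{SWY}, Suda and Watanabe proved that $C(q)/q\to\infty$ as $q\downarrow0$ \cite{SW}. They left open whether the bound of \cite{RP} is tight. Recently, Mergen \cite{Mer} and, independently, Koyama and Watanabe \cite{KW} obtained lower bounds of the form $h(q)-cq+o(q)$, with $c\approx7.92$ and $c=2$, respectively.\footnote{We quote the result of \cite{Mer} from its description in \cite{KW}.} The upper bound of \cite{RP} is within $O(q^2)$ of $h(q)$. Hence the order of the deficit $h(q)-C(q)$ could be anywhere between $q^2$ and $q$.

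We improve both bounds and determine this order up to a logarithmic factor. Our main result (Theorem \ref{thm:main}) is that, as $q\downarrow0$,
\begin{align}
(\log e-o(1))\,q^{3/2} &\le h(q)-C(q) \nonumber\\
&\le(\sqrt6+o(1))\,q^{3/2}\log\tfrac1q . \label{eq:main}
\end{align}

The first method gives the lower bound on $C(q)$. From \cite{KW} we take two ideas: the receiver discloses the channel output with added noise, and the sender reconstructs two candidates for the receiver's sequence. The linear hashing of \cite{KW} needs a symmetry, which is obtained there by adding noise of level exactly $q$. We replace it by a list decoding procedure that works at every noise level, and we find that a level of order $\sqrt q$ removes the loss $2q$. The procedure is in the spirit of interactive hashing \cite{NOVY}, and it uses Han's spectrum slicing \cite{Han} in the interactive form of \cite{HTW}. The disclosed sequence plays a role like that of the common description in multiple description coding \cite{ZB}.

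The second method gives the upper bound. The bound of \cite{RP} uses an auxiliary variable generated from the sender's input. We couple the executions for the two values of the choice bit, and observe that the auxiliary variable may be replaced by any variable that has the same joint distribution with the view of one of the two receivers. We build such a variable by a block Gibbs sampling step. This yields an explicit bound for every $0<q<\frac12$. It also answers the question of \cite{SW}: the bound of \cite{RP} is not tight for any $0<q<(2-\sqrt2)/4\approx0.146$.

\section{Problem Formulation}

We use the model of \cite{AC,SW}. Logarithms are to base $2$. We write $[n]=\{1,\ldots,n\}$, $\bar x=1-x$, and $a*q=a\bar q+\bar aq$. Mutual information is denoted by $I(X\wedge Y)$, divergence by $D(P\|Q)$, and variational distance by $\dvar(P,Q)=\frac12\sum_x|P(x)-Q(x)|$.

The sender ${\cal P}_1$ holds $K_0,K_1\in\{0,1\}^l$ and the receiver ${\cal P}_2$ holds $B\in\{0,1\}$. These inputs are uniform and independent, and both parties have private randomness. The sender uses the BSC $n$ times, with inputs $X^n$ and outputs $Y^n$. The parties may also exchange noiseless messages before, between, and after the channel uses, and $\Pi$ denotes the transcript. Both parties follow the protocol, and ${\cal P}_2$ outputs $\hat K=\hat K(Y^n,\Pi,B)$. The protocol is $(\varepsilon,\delta_1,\delta_2)$-secure if
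\begin{align}
\Pr(\hat K\ne K_B)&\le\varepsilon, \label{eq:correct}\\
\dvar(P_{K_{\bar B}Y^n\Pi B},P_{K_{\bar B}}\times P_{Y^n\Pi B})&\le\delta_1, \label{eq:sec1}\\
\dvar(P_{BK_0K_1X^n\Pi},P_B\times P_{K_0K_1X^n\Pi})&\le\delta_2. \label{eq:sec2}
\end{align}
The OT capacity $C(q)$ is the supremum of the rates $R$ such that, for all $\varepsilon,\delta_1,\delta_2>0$ and all large $n$, a secure protocol with $l\ge nR$ exists. Computation and noiseless communication are unrestricted. Since $C(q)=C(\bar q)$, we assume $0<q<\frac12$ throughout.

\section{Review of Known Bounds and Tools}

\paragraph*{Lower Bound}
For small $q$, the best known lower bound is \cite[Cor.~1]{KW}
\begin{align} \label{eq:KW}
C(q)\ge h(2q\bar q)-h(q)=h(q)-2q+o(q).
\end{align}

\paragraph*{Upper Bound}
By \cite[Thm.~1]{RP}, $C(q)$ is at most
\begin{align*}
C_{\mathtt{RP}}(q):=\max_{P_X}\min_{P_{J|X}}\big[I(X\wedge J|Y)+I(X\wedge Y|J)\big],
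\end{align*}
where $J-X-Y$ is a Markov chain. Let
\begin{align*}
u(a):=2h(a*q)-h(a)-h(q).
\end{align*}
For the comparison with our results, we verify in Appendix \ref{app:RP} that
\begin{align} \label{eq:RP}
C_{\mathtt{RP}}(q)=\min_{0\le a\le1/2}u(a)=h(q)-O(q^2).
\end{align}

\paragraph*{Privacy Amplification}
Let $Z$ and $O$ be discrete random variables and let ${\cal E}$ be an event. Let $F$ be drawn from a universal hash family with $l$ output bits, independently of $(Z,O)$ and ${\cal E}$. The leftover hash lemma (see \cite[Ch.~7]{TW}), applied to the part of the distribution on ${\cal E}$, gives
\begin{align}
&\dvar(P_{F(Z)OF},P_{\mathtt{unif}}\times P_{OF}) \nonumber\\
&\le\Pr({\cal E}^c)+\frac12\Big(2^l\sum_o\max_z\Pr({\cal E},Z=z,O=o)\Big)^{1/2}. \label{eq:LHL}
\end{align}

\paragraph*{Continuity of Conditional Entropy}
If $Z$ and $Z'$ take values in a set of size $2^k$ and $\dvar(P_{ZO},P_{Z'O'})\le\delta$, then
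\begin{align} \label{eq:cont}
|H(Z|O)-H(Z'|O')|\le2\delta k+2,
\end{align}
whatever the alphabet of $O$ and $O'$ \cite[Lemma~2]{Win}.

\section{Improvement by List Reconciliation}

Fix $0<\alpha\le\frac12$. Suppose that ${\cal P}_1$ sends a uniform bit $X$ and ${\cal P}_2$ receives $Y=X\oplus E$. The receiver draws $V\sim\Bern(\alpha)$ and announces $T=Y\oplus V$, from which the sender computes
\begin{align*}
U=X\oplus T=V\oplus E.
\end{align*}
The bit $T$ is independent of $(U,V)$, so the parties now share the source $(U,V)$. The receiver's uncertainty is still $H(U|V)=h(q)$.

Let $V'$ be a conditionally independent copy of $V$ given $U$:
\begin{align*}
P_{UVV'}(u,v,v')=P_U(u)P_{V|U}(v|u)P_{V|U}(v'|u).
\end{align*}
Our aim is to give ${\cal P}_1$ both $V^n$ and a decoy that behaves like $V'^n$, in an order known only to ${\cal P}_2$. The receiver reveals longer and longer hash values of $V^n$. After each one, the sender lists the consistent sequences of a prescribed likelihood and returns short tags for them. When ${\cal P}_2$ recognizes the tag of $V^n$, it selects another tag from the same list as the decoy. Sequences in one list are almost equally likely, which hides $B$. The tags have total length $o(n)$, so they cost nothing in rate.

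To be precise, let
\begin{align*}
\gamma=n^{-1/6},\ \ M=\lceil2n^{5/6}\rceil,\ \ L=n^{7/8},\ \ \Lambda=\lceil n^{9/10}\rceil,
\end{align*}
and let $\lambda_j=nH(V|U)-n^{2/3}+j\gamma$ for $0\le j\le M$. For $j\in[M]$ and $\bol u\in\{0,1\}^n$, define $r_j=\lfloor\lambda_j-\log L\rfloor$ and the slice
\begin{align*}
{\cal S}_j(\bol u)=\{\bol v:\lambda_{j-1}\le-\log P^n_{V|U}(\bol v|\bol u)<\lambda_j\}.
\end{align*}

\begin{protocol}[List Reconciliation] \label{prot}
\mbox{}
\begin{enumerate}
\item The parties generate $T^n,U^n,V^n$ as above.
\item ${\cal P}_2$ announces independent, uniformly random functions $G:\{0,1\}^n\to\{0,1\}^{r_M}$ and $\Phi:\{0,1\}^n\to\{0,1\}^{\lceil2\log n\rceil}$. Let $G_j$ denote the first $r_j$ bits of $G$.
\item For $j=1,\ldots,M$, ${\cal P}_2$ sends $G_j(V^n)$, and ${\cal P}_1$ forms
\begin{align*}
{\cal L}_j=\{\bol v\in{\cal S}_j(U^n):G_j(\bol v)=G_j(V^n)\}.
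\end{align*}
If $\sum_{i\le j}|{\cal L}_i|>\Lambda$, then ${\cal P}_1$ aborts. Otherwise it sends the set of tags $\Phi({\cal L}_j)$. If this set contains $\Phi(V^n)$, then ${\cal P}_2$ stops the loop. The parties abort if the loop is never stopped.
\item Let $j$ be the last round. The parties abort if $|\Phi({\cal L}_j)|=1$. Otherwise ${\cal P}_2$ sets $\tau_B=\Phi(V^n)$, draws $\tau_{\bar B}$ uniformly from $\Phi({\cal L}_j)\setminus\{\tau_B\}$, and sends $(\tau_0,\tau_1)$.
\item For $b=0,1$, ${\cal P}_1$ takes the lexicographically first $Z_b\in{\cal L}_j$ with tag $\tau_b$. It draws $F$ from a universal hash family with $l$ output bits, and sends $F$ and $C_b=K_b\oplus F(Z_b)$ for $b=0,1$.
\item ${\cal P}_2$ outputs $\hat K=C_B\oplus F(V^n)$.
\end{enumerate}
\end{protocol}

We show in Appendix \ref{app:lower} that Protocol \ref{prot} achieves every rate below
\begin{align} \label{eq:rate}
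H(V'|V)-H(V|U)=h(q)-H(U|V,V').
\end{align}
The equality holds because both sides equal $I(U\wedge V'|V)$. To evaluate the loss, let $\beta=\alpha*q$ and $\psi(x,y)=(x+y)h(\frac{x}{x+y})$. The cases $V=V'=0$, $V\ne V'$, and $V=V'=1$ contribute the three terms of
\begin{align}
H(U|V,V')&=\psi\Big(\frac{\bar\alpha^2q^2}{\beta},\frac{\bar\alpha^2\bar q^2}{\bar\beta}\Big)+\frac{2\alpha\bar\alpha q\bar q}{\beta\bar\beta}\,h(\beta) \nonumber\\
&\quad+\psi\Big(\frac{\alpha^2q^2}{\bar\beta},\frac{\alpha^2\bar q^2}{\beta}\Big). \label{eq:loss}
\end{align}

For $\alpha=\frac12$, the rate \eqref{eq:rate} equals \eqref{eq:KW}. In that case the two candidates differ in a fraction $2q\bar q$ of the positions, and each such position loses one bit, because either candidate may be the one that agrees with $U$. For small $\alpha$, a disagreement almost always means $U=1$, and this bit is saved. The price is the first term of \eqref{eq:loss}: the event $U=1$, $V=V'=0$ has probability about $q^2/\beta$. The two effects balance when $\alpha$ is of order $\sqrt q$.

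\begin{theorem} \label{thm:lower}
For $0<q<\frac12$ and $0<\alpha\le\frac12$, we have $C(q)\ge h(q)-H(U|V,V')$. In particular, as $q\downarrow0$, the choice $\alpha=\sqrt{3q/2}$ gives
\begin{align*}
C(q)\ge h(q)-(\sqrt6+o(1))\,q^{3/2}\log\tfrac1q .
\end{align*}
\end{theorem}

\section{Improvement by Resampling}

We now turn to the converse, writing sequences of length $n$ in boldface. We first describe the idea without error terms.

The sender's view does not depend on $B$. We may therefore attach two outputs $\bol Y_0,\bol Y_1$ to the same pair $(\bol X,\Pi)$, one for each value of $B$, conditionally independent given that pair. Receiver $0$ can decode $K_0$, while receiver $1$ knows nothing about it. It follows that
\begin{align*}
l\le H(\bol Y_0|\bol Y_1,\Pi)-H(\bol Y_0|\bol X,\Pi).
\end{align*}
The last term depends only on the distribution of $(\bol X,\bol Y_0,\Pi)$. Hence
\begin{align*}
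l\le H(\bol X'|\bol Y_1,\Pi)-H(\bol X'|\bol Y_0,\bol Y_1,\Pi)
\end{align*}
for every $\bol X'$ such that $(\bol X',\bol Y_0,\Pi)$ has that distribution.

We obtain $\bol X'$ by selecting each coordinate of $\bol X$ with probability $\eta$ and redrawing the selected block from the posterior of receiver $0$, given the other coordinates. Suppose that this receiver has learned nothing about the channel noise. Then, per channel use, the first entropy is at most about $h(q)+2\eta q\log\frac1q$, and the second is at least about $\eta q\log\frac{e^2}{\eta^2q}$. For $\eta=\sqrt q$, the difference is below $h(q)$ by order $q^{3/2}$. If instead the receiver has learned something about the noise, that knowledge reduces $l$ directly.

The next proposition makes this alternative precise, with $\theta$ measuring the receiver's knowledge. It also allows $\Bern(a)$ noise to be added to $\bol X$ before resampling. For $0\le a\le\frac12$ and $0<\eta<1$, let $p=a*q$ and define a binary channel $\Gamma$ by
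\begin{align*}
\Gamma(1|0)=\bar\eta a+\eta p,\qquad\Gamma(0|1)=\bar\eta a+\eta\bar p .
\end{align*}
Thus $\Gamma$ adds $\Bern(a)$ noise with probability $\bar\eta$, and outputs a fresh $\Bern(p)$ bit with probability $\eta$.

\begin{proposition} \label{prop:single}
For $0<q<\frac12$, $0\le a\le\frac12$, and $0<\eta<1$, there exist $\theta\ge0$ and jointly distributed bits $E_0,E_1\sim\Bern(q)$ and $S\sim\Bern(p)$ such that
\begin{align}
C(q)&\le u(a)-\theta, \label{eq:first}\\
C(q)&\le h(p)-h(q)+H(E_0\oplus E_1\oplus S) \nonumber\\
&\quad+\mathbb E[\log\Gamma(S|E_0)]+\theta, \label{eq:second}\\
\theta&\ge D(P_{E_0E_1S}\|P_{E_0E_1}\Gamma), \label{eq:div}
\end{align}
where $P_{E_0E_1}\Gamma$ is the distribution $P_{E_0E_1}(e_0,e_1)\Gamma(s|e_0)$.
\end{proposition}

The proof is in Appendix \ref{app:single}. Inequality \eqref{eq:first} alone recovers the bound \eqref{eq:RP}. Combining it with \eqref{eq:second} and \eqref{eq:div} gives the following two theorems, which are proved in Appendix \ref{app:upper}.

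\begin{theorem} \label{thm:upper}
For $0<q<\frac12$, let $\eta\in(0,1)$ be the solution of $\eta^2/\bar\eta=q/(\bar q(1-2q))$. Then
\begin{align*}
C(q)\le h(q)-\frac{\bar q}{2}\log\frac1{1-\eta q}-\frac q2\log\frac1{1-\eta\bar q}.
\end{align*}
As $q\downarrow0$, the right side is $h(q)-(\log e+o(1))q^{3/2}$.
\end{theorem}

\begin{theorem} \label{thm:strict}
For every $0<q<(2-\sqrt2)/4$, we have $C(q)<C_{\mathtt{RP}}(q)$.
\end{theorem}

Table \ref{table} compares the bounds. Since $h(q)=q\log\frac eq+O(q^2)$, Theorems \ref{thm:lower} and \ref{thm:upper} together give our main result.

\begin{theorem} \label{thm:main}
As $q\downarrow0$, the OT capacity of the BSC against a passive adversary satisfies \eqref{eq:main}. In particular,
\begin{align*}
C(q)=q\log\tfrac1q+q\log e-q^{3/2+o(1)}.
\end{align*}
\end{theorem}

\begin{table}[t]
\centering
\caption{Rounded values of $(h(q)-\text{bound})/q$.}
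\label{table}
\begin{tabular}{l|ccc}
\hline
$q$ & $10^{-2}$ & $10^{-3}$ & $10^{-4}$\\
\hline
Known lower bound \eqref{eq:KW} & 2.13 & 2.02 & 2.00\\
Theorem \ref{thm:lower} with $\alpha=1.5\sqrt q$ & 1.77 & 0.87 & 0.37\\
Theorem \ref{thm:upper} & 0.14 & 0.045 & 0.014\\
Known upper bound \eqref{eq:RP} & 0.018 & 0.0015 & 0.00014\\
\hline
\end{tabular}
\end{table}

\section{Discussions}

We have determined the second term of the low-noise expansion of $C(q)$ and the exponent of the third. A factor of order $\log\frac1q$ remains between the two sides of \eqref{eq:main}, and we do not know which side is closer to the truth. On the achievability side, the logarithm is the cost of the rare events behind the first two terms of \eqref{eq:loss}. A decoy that is negatively correlated with $V^n$ given $U^n$ might reduce the first of these terms.

The optimized bound of Theorem \ref{thm:lower} is never below \eqref{eq:KW}, but we have proved a strict improvement only for small $q$. Theorem \ref{thm:strict} leaves open whether $C_{\mathtt{RP}}(q)$ is attained for $q\ge(2-\sqrt2)/4$. Finally, Protocol \ref{prot} uses random functions and exhaustive search, and it would be useful to attain the same rate in polynomial time.

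\appendix

\subsection{Proof of Theorem \ref{thm:lower}} \label{app:lower}

Fix a small $\Delta>0$ and let
\begin{align*}
l=\lfloor n(H(V'|V)-H(V|U)-2\Delta)\rfloor .
\end{align*}
We abbreviate $P^n_{V|U}(\bol v|\bol u)$ to $P(\bol v|\bol u)$. Since $H(V|U)>0$, all $r_j$ are positive for large $n$. Since $\gamma\le1$, every $\bol v\in{\cal S}_j(\bol u)$ satisfies
\begin{align} \label{eq:sandwich}
\tfrac L2P(\bol v|\bol u)\le2^{-r_j}\le2LP(\bol v|\bol u).
\end{align}
We regard ${\cal L}_j$ as defined for all $j\in[M]$, whether or not round $j$ is reached. Given $(U^n,V^n)$, the members of ${\cal S}_j(U^n)\setminus\{V^n\}$ enter ${\cal L}_j$ independently, each with probability $2^{-r_j}$.

\paragraph*{Correctness}
Let ${\cal G}$ be the event that all of the following hold:
\begin{enumerate}
\item[(i)] $V^n\in{\cal S}_k(U^n)$ for some (necessarily unique) $k\in[M]$;
\item[(ii)] $|{\cal L}_k|\ge2$;
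\item[(iii)] ${\cal L}_1\cup\cdots\cup{\cal L}_k$ has at most $\Lambda$ elements;
\item[(iv)] $\Phi$ is injective on this union.
\end{enumerate}
This event is independent of $B$. By Chebyshev's inequality, (i) fails with probability $O(n^{-1/3})$.

For (ii), condition on $U^n=\bol u$ and let $w_j=P({\cal S}_j(\bol u)|\bol u)$. By \eqref{eq:sandwich} and $xe^{1-x}\le1$, the probability that (i) holds and (ii) fails is
\begin{align*}
\sum_jw_j(1-2^{-r_j})^{|{\cal S}_j(\bol u)|-1}\le\sum_jw_je^{1-Lw_j/2}\le\frac{2M}{L}.
\end{align*}
Again by \eqref{eq:sandwich}, $\mathbb E[\sum_j|{\cal L}_j|]\le1+2L$. Thus (i) holds and (iii) fails with probability at most $(1+2L)/\Lambda$. Since $\Phi$ is independent of $(U^n,V^n,G)$, condition (iv) fails with probability at most $\Lambda^2/n^2$ given (i)--(iii). All these bounds vanish, so $\Pr({\cal G})\to1$.

The lists are disjoint and $V^n\in{\cal L}_k$. Therefore, on ${\cal G}$, there is no abort, the loop stops exactly in round $k$, $Z_B=V^n$, and $Z_{\bar B}$ is uniform on ${\cal L}_k\setminus\{V^n\}$. In particular $\hat K=K_B$ on ${\cal G}$, which proves \eqref{eq:correct}.

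\paragraph*{Security for ${\cal P}_2$}
Call $\omega=(\bol u,g,\phi,\bol z_0,\bol z_1)$ admissible if $\bol z_0\ne\bol z_1$ lie in the same slice ${\cal S}_k(\bol u)$, $g_k(\bol z_0)=g_k(\bol z_1)$, and the lists ${\cal L}_1,\ldots,{\cal L}_k$ computed from this common hash value satisfy (iii) and (iv). These lists are well defined because $g_j$ is a prefix of $g_k$ for $j\le k$.

Let $\Omega=(U^n,G,\Phi,Z_0,Z_1)$. For admissible $\omega$,
\begin{align*}
\Pr({\cal G},\Omega=\omega|B=b)=\frac{P_U^n(\bol u)P_{G\Phi}(g,\phi)P(\bol z_b|\bol u)}{|{\cal L}_k|-1},
\end{align*}
and this probability is zero for all other $\omega$. Since $\bol z_0$ and $\bol z_1$ lie in one slice, the values for $b=0$ and $b=1$ differ by a factor of at most $2^\gamma$.

On ${\cal G}$, the view $(K_0,K_1,X^n,\Pi)$ is a function of $\Omega$ and $(K_0,K_1,T^n,F)$, and the function does not depend on $B$. The latter tuple is independent of $(B,\Omega,\bol 1_{\cal G})$. Hence the distributions of the view given $B=0$ and given $B=1$ are within variational distance $1-2^{-\gamma}\Pr({\cal G})$. This tends to zero, which proves \eqref{eq:sec2}.

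\paragraph*{Security for ${\cal P}_1$}
Let $Z=Z_{\bar B}$, where $Z_0$ and $Z_1$ are set to a fixed string if the protocol aborts. Call a pair $(\bol v,\bol z)$ heavy if
\begin{align*}
P^n_{V'|V}(\bol z|\bol v)>2^{-n(H(V'|V)-\Delta)}.
\end{align*}
Let ${\cal E}$ be the event that ${\cal G}$ occurs and $(V^n,Z)$ is not heavy. By the union bound over list members and \eqref{eq:sandwich},
\begin{align*}
\Pr({\cal G}\setminus{\cal E})&\le\sum_{\bol u}\ \sum_{(\bol v,\bol z)\text{ heavy}}P^n_{UV}(\bol u,\bol v)\,2LP(\bol z|\bol u)\\
&=2L\,P^n_{VV'}(\text{heavy pairs}).
\end{align*}
The last probability is exponentially small by Hoeffding's inequality. Thus $\Pr({\cal E})\to1$.

Let $\Xi$ consist of $(B,V^n,T^n,G,\Phi)$ and the coins that ${\cal P}_2$ uses in Step 4. Let $A$ consist of the messages of ${\cal P}_1$ in Step 3. Then $U^n-V^n-\Xi$ is a Markov chain, and $A$ takes at most $2^\kappa$ values with $\kappa=O(M+\Lambda\log n)=o(n)$. The view of ${\cal P}_2$ before Step 5 is a function of $(\Xi,A)$.

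On ${\cal G}$ we have $P(Z|U^n)>2^{-\lambda_M}$. Take a value $\xi$ of $\Xi$ in which $V^n=\bol v$, and take $\bol z$ such that $(\bol v,\bol z)$ is not heavy. By Markov's inequality,
\begin{align*}
\Pr({\cal E},Z=\bol z|\Xi=\xi)&\le\Pr\big(P(\bol z|U^n)>2^{-\lambda_M}\big|V^n=\bol v\big)\\
&\le2^{\lambda_M}P^n_{V'|V}(\bol z|\bol v)\\
&\le2^{\lambda_M-n(H(V'|V)-\Delta)}.
\end{align*}
For heavy pairs the left side is zero. Since $\lambda_M=nH(V|U)+o(n)$, the sum in \eqref{eq:LHL} with side information $(\Xi,A)$ is at most
\begin{align*}
2^{\kappa+\lambda_M-n(H(V'|V)-\Delta)}\le2^{-l-n\Delta+o(n)}.
\end{align*}
So $F(Z)$ is asymptotically uniform and independent of $(\Xi,A,F)$. The string $K_{\bar B}$ enters the transcript only through $K_{\bar B}\oplus F(Z)$, and $C_B$ is masked by the independent uniform string $K_B$. This proves \eqref{eq:sec1}. Letting $\Delta\downarrow0$ gives the first claim of the theorem.

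\paragraph*{Asymptotics}
Let $\alpha=t\sqrt q$ with $t>0$ fixed, so that $\beta\sim t\sqrt q$. We have $\psi(x,y)\sim x\log(y/x)$ as $x/y\to0$. The three terms of \eqref{eq:loss} are therefore, up to factors $1+o(1)$,
\begin{align*}
\tfrac{3}{2t}\,q^{3/2}\log\tfrac1q,\qquad t\,q^{3/2}\log\tfrac1q,\qquad\tfrac{5t^2}{2}\,q^3\log\tfrac1q .
\end{align*}
For $t=\sqrt{3/2}$ we have $\frac3{2t}+t=\sqrt6$. \qed

\subsection{Proof of Proposition \ref{prop:single}} \label{app:single}

Take a sequence of $(\delta_n,\delta_n,\delta_n)$-secure protocols with $\delta_n\to0$ and $l/n\to C(q)$.

\paragraph*{Two Receivers}
Each action of a party depends only on that party's past. Hence the distribution of $(K_0,K_1,B,\bol X,\bol Y,\Pi)$ has the form
\begin{align*}
f_1(k_0,k_1,\bol x,\pi)\,f_2(b,\bol y,\pi)\,W^n(\bol y|\bol x),
\end{align*}
where $W$ is the BSC. Thus $(K_0,K_1)-(\bol X,\Pi)-(B,\bol Y)$ is a Markov chain.

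Draw $(K_0,K_1,\bol X,\Pi,\bol Y_0)$ from the protocol conditioned on $B=0$. Then draw $\bol Y_1$ from $P_{\bol Y|\bol X\Pi B}(\cdot|\bol X,\Pi,1)$, choosing this kernel arbitrarily where it is undefined. The three variables $(K_0,K_1)$, $\bol Y_0$, and $\bol Y_1$ are conditionally independent given $(\bol X,\Pi)$. By \eqref{eq:sec2}, the distribution of $(K_0,K_1,\bol X,\Pi,\bol Y_1)$ is within $2\delta_n$ of that of the protocol conditioned on $B=1$.

Let $\bol E_b=\bol X\oplus\bol Y_b$. Then $\bol E_0$ is exactly i.i.d.\ $\Bern(q)$, and each coordinate of $\bol E_1$ has mean within $2\delta_n$ of $q$.

For $b=0,1$, conditions \eqref{eq:correct} and \eqref{eq:sec1}, Fano's inequality, and \eqref{eq:cont} give $H(K_b|\bol Y_b,\Pi)=o(n)$ and $H(K_b|\bol Y_{\bar b},\Pi)=l-o(n)$. By conditional independence,
\begin{align}
l-o(n)&\le I(K_b\wedge\bol Y_b|\bol Y_{\bar b},\Pi)\le I(\bol X\wedge\bol Y_b|\bol Y_{\bar b},\Pi) \nonumber\\
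&=H(\bol Y_b|\bol Y_{\bar b},\Pi)-H(\bol Y_b|\bol X,\Pi). \label{eq:two}
\end{align}

\paragraph*{Auxiliary Sequence}
Let $\bol J=\bol X\oplus\bol N$, where $\bol N$ is i.i.d.\ $\Bern(a)$ and independent of all the above variables. We claim that
\begin{align} \label{eq:mono}
H(\bol Y_b|\bol J,\Pi)-H(\bol Y_b|\bol X,\Pi)\le n(h(p)-h(q))+o(n).
\end{align}
This is the monotonicity argument of \cite{RP}, which we include for completeness. By \eqref{eq:cont}, it suffices to show that $I(\bol X\wedge\bol Y|\bol J,\Pi)\le n(h(p)-h(q))$ in the actual protocol conditioned on $B=b$.

Let $R_1$ consist of the inputs and private randomness of ${\cal P}_1$, and let $R_2$ be the private randomness of ${\cal P}_2$. After $i$ channel uses, with current transcript $\Pi'$, consider
\begin{align*}
\varphi=I(R_1\wedge R_2,Y^i|J^i,\Pi').
\end{align*}
Initially $\varphi=0$. A noiseless message is a function of $(R_1,\Pi')$ or of $(R_2,Y^i,\Pi')$, so it does not increase $\varphi$. Just after the $i$th channel use, the chain rule gives
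\begin{align*}
\varphi&\le I(R_1,J_i\wedge R_2,Y^{i-1}|J^{i-1},\Pi')\\
&\quad+I(R_1\wedge Y_i|R_2,Y^{i-1},J^i,\Pi').
\end{align*}
Since $X_i$ is a function of $(R_1,\Pi')$ and $N_i$ is independent of the past, the first term is the previous value of $\varphi$. The second term is at most $H(Y_i\oplus J_i)-h(q)=h(p)-h(q)$. At the end of the protocol, $\bol X$ is a function of $(R_1,\Pi)$, and the claim follows.

Now let $\bol J'$ be any variable such that $(\bol J',\bol Y_b,\Pi)$ and $(\bol J,\bol Y_b,\Pi)$ have the same distribution. Then
\begin{align*}
H(\bol Y_b|\bol J,\Pi)=H(\bol Y_b|\bol J',\Pi)\ge H(\bol Y_b|\bol J',\bol Y_{\bar b},\Pi).
\end{align*}
Together with \eqref{eq:two} and \eqref{eq:mono}, this yields
\begin{align} \label{eq:key}
l\le n(h(p)-h(q))+I(\bol J'\wedge\bol Y_b|\bol Y_{\bar b},\Pi)+o(n).
\end{align}

\paragraph*{First Inequality}
The sequence $\bol S=\bol J\oplus\bol Y_0=\bol E_0\oplus\bol N$ is i.i.d.\ $\Bern(p)$. Define
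\begin{align*}
\theta_n=\tfrac1nI(\bol S\wedge\bol Y_0,\Pi)\in[0,1].
\end{align*}
Then $H(\bol J|\bol Y_0,\Pi)=n(h(p)-\theta_n)$, and $H(\bol J|\bol Y_0,\bol Y_1,\Pi)\ge H(\bol N)=nh(a)$. So \eqref{eq:key} with $b=1$ and $\bol J'=\bol J$ gives
\begin{align} \label{eq:first-n}
l/n\le u(a)-\theta_n+o(1).
\end{align}

\paragraph*{Resampling}
Let ${\cal I}\subset[n]$ contain each index with probability $\eta$, independently of the other indices and of all the above variables. Set $\bol S'_{{\cal I}^c}=\bol S_{{\cal I}^c}$. Using fresh randomness, draw $\bol S'_{\cal I}$ from the conditional distribution of $\bol S_{\cal I}$ given $(\bol S_{{\cal I}^c},\bol Y_0,\Pi)$. Then $(\bol S',\bol Y_0,\Pi)$ is distributed as $(\bol S,\bol Y_0,\Pi)$. Hence $\bol J'=\bol Y_0\oplus\bol S'$ may be used in \eqref{eq:key} with $b=0$.

For comparison, let $\bol S^*$ be obtained from $\bol S$ by replacing the coordinates in ${\cal I}$ with fresh i.i.d.\ $\Bern(p)$ bits. Write $O=(\bol X,\bol Y_0,\bol Y_1,\Pi)$. For each fixed value of ${\cal I}$,
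\begin{align*}
D(P_{O\bol N\bol S'}\|P_{O\bol N\bol S^*})&=I(\bol S_{\cal I}\wedge\bol S_{{\cal I}^c},\bol Y_0,\Pi)\\
&=I(\bol S_{\cal I}\wedge\bol Y_0,\Pi|\bol S_{{\cal I}^c})\le n\theta_n,
\end{align*}
where both equalities use that $\bol S$ is i.i.d.\ $\Bern(p)$. Averaging over ${\cal I}$ and discarding $\bol N$ do not increase the divergence. After these operations, $\bol S^*$ has conditional distribution $\Gamma^n(\cdot|\bol E_0)$ given $O$. Therefore
\begin{align}
D(P_{O\bol S'}\|P_{O\bol S^*})&=-H(\bol S'|O)-\mathbb E[\log\Gamma^n(\bol S'|\bol E_0)] \nonumber\\
&\le n\theta_n. \label{eq:KL}
\end{align}

\paragraph*{Single-Letterization}
Let $(E_0,E_1,S)$ be the coordinate of $(\bol E_0,\bol E_1,\bol S')$ at an independent uniform index. Then $E_0\sim\Bern(q)$, $S\sim\Bern(p)$, and $\Pr(E_1=1)\to q$. Since $\bol J'\oplus\bol Y_1=\bol E_0\oplus\bol E_1\oplus\bol S'$, subadditivity and concavity of entropy, together with \eqref{eq:KL}, give
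\begin{align}
&I(\bol J'\wedge\bol Y_0|\bol Y_1,\Pi)\le H(\bol J'\oplus\bol Y_1)-H(\bol S'|O) \nonumber\\
&\quad\le n\big(H(E_0\oplus E_1\oplus S)+\mathbb E[\log\Gamma(S|E_0)]+\theta_n\big). \label{eq:second-n}
\end{align}
Moreover $H(\bol S'|O)\le nH(S|E_0,E_1)$, so \eqref{eq:KL} also gives
\begin{align} \label{eq:div-n}
D(P_{E_0E_1S}\|P_{E_0E_1}\Gamma)\le\theta_n .
\end{align}

Pass to a subsequence along which $\theta_n$ and $P_{E_0E_1S}$ converge. All entries of $\Gamma$ are positive, so the single-letter quantities above are continuous in $P_{E_0E_1S}$. In the limit, \eqref{eq:first-n} gives \eqref{eq:first}, inequalities \eqref{eq:key} and \eqref{eq:second-n} give \eqref{eq:second}, and \eqref{eq:div-n} gives \eqref{eq:div}. \qed

\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:strict}} \label{app:upper}

Both proofs use $h'(y)=\log(\bar y/y)$ and the tangent bound $h(x)\le h(y)+(x-y)h'(y)$. For $y<\frac12$, its right side is increasing in $x$.

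\paragraph*{Theorem \ref{thm:upper}}
Apply Proposition \ref{prop:single} with $a=0$. Then $p=q$, $\Gamma(1|0)=\eta q$, and $\Gamma(0|1)=\eta\bar q$. Since $E_0$ and $S$ have the same distribution, the events $(E_0,S)=(0,1)$ and $(E_0,S)=(1,0)$ have a common probability $m$. Hence $\Pr(E_0\oplus E_1\oplus S=1)\le q+2m$, and
\begin{align*}
H(E_0\oplus E_1\oplus S)\le h(q)+2m\log(\bar q/q).
\end{align*}
By the choice of $\eta$,
\begin{align*}
\frac{\Gamma(0|0)\Gamma(1|1)}{\Gamma(1|0)\Gamma(0|1)}=1+\frac{\bar\eta}{\eta^2q\bar q}=1+\frac{1-2q}{q^2}=\frac{\bar q^2}{q^2}.
\end{align*}
With $g=-\bar q\log(1-\eta q)-q\log(1-\eta\bar q)$, it follows that
\begin{align*}
\mathbb E[\log\Gamma(S|E_0)]=-g-2m\log(\bar q/q).
\end{align*}
The unknown $m$ cancels in \eqref{eq:second}, leaving $C(q)\le h(q)-g+\theta$. Inequality \eqref{eq:first} reads $C(q)\le h(q)-\theta$. The average of the two is the stated bound $h(q)-g/2$. As $q\downarrow0$, we have $\eta\sim\sqrt q$ and $g\sim2\eta q\log e$. \qed

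\paragraph*{Theorem \ref{thm:strict}}
We have $u'(a)\to-\infty$ as $a\downarrow0$. Also $u'(\frac12)=0$, and
\begin{align*}
u''(\tfrac12)=\big(2(1-2q)^2-1\big)h''(\tfrac12)<0
\end{align*}
for $q<(2-\sqrt2)/4$. So the minimum in \eqref{eq:RP} is attained at some $0<a<\frac12$.

Suppose that $C(q)=u(a)$ for this $a$, and apply Proposition \ref{prop:single} with any $0<\eta<1$. Then \eqref{eq:first} forces $\theta=0$, and \eqref{eq:div} forces $P_{E_0E_1S}=P_{E_0E_1}\Gamma$. With $d=\Pr(E_0\ne E_1)\le2q$, we obtain
\begin{align*}
\Pr(E_0\oplus E_1\oplus S=1)&=\bar\eta p+\eta(p*d)\\
&\le p+2\eta q(1-2q)(1-2a).
\end{align*}
Since $p-a=q(1-2a)$ and $\bar p-a=\bar q(1-2a)$, we also have
\begin{align*}
&-\mathbb E[\log\Gamma(S|E_0)]\\
&\quad=\bar q\,h\big(a+\eta q(1-2a)\big)+q\,h\big(a+\eta\bar q(1-2a)\big)\\
&\quad=h(a)+2\eta q\bar q(1-2a)h'(a)+O(\eta^2).
\end{align*}
Substituting into \eqref{eq:second} and using the tangent bound at $p$ gives
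\begin{align*}
C(q)&\le u(a)+O(\eta^2)\\
&\quad-2\eta q(1-2a)\big[\bar qh'(a)-(1-2q)h'(p)\big].
\end{align*}
The bracket is positive because $a<p<\frac12$. For small $\eta$ we get $C(q)<u(a)$, a contradiction. \qed

\subsection{Proof of \eqref{eq:RP}} \label{app:RP}

For any input distribution, take $J=X\oplus N$ with $N\sim\Bern(a)$, as in \cite{KW}. Then $I(X\wedge J|Y)\le h(a*q)-h(a)$ and $I(X\wedge Y|J)\le h(a*q)-h(q)$, so $C_{\mathtt{RP}}(q)\le u(a)$. Conversely, for uniform $X$ and any $J$, the objective equals
\begin{align*}
h(q)-H(X|J)+2I(X\wedge Y|J)=\mathbb E\big[u(P_{X|J}(1|J))\big].
\end{align*}
Since $u(a)=u(\bar a)$, this proves the first equality in \eqref{eq:RP}.

Now let $q\downarrow0$, let $a$ be a minimizer, and let $p=a*q$. From $h(a)-h(q)\le u(a)\le u(0)=h(q)$ we get $a\to0$. Also $a>0$, because $u'(0+)=-\infty$. Hence $h'(a)=2(1-2q)h'(p)$, that is, $a/\bar a=(p/\bar p)^{2(1-2q)}$. This gives $a=o(p)$, and therefore $p\sim q$ and $a\sim q^2$. By concavity, $h(p)-h(q)\ge a(1-2q)h'(p)$, so
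\begin{align*}
0\le h(q)-u(a)\le h(a)-ah'(a)=-\log\bar a=O(q^2).
\end{align*}
\qed

\end{document}
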